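# A Fourth-Root Minimax Rate for Random-Effects Continual Learning with Unknown Task Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random-effects model of online continual learning of Lu et al. (2025), a task may last for many batches, and the learner is not told when it ends. Their root-$K$ guarantees for $K$ batches describe the case of one batch per task. We determine how far these guarantees extend. In the Gaussian one-way model, with fixed dimension and fixed even batch size, the minimax error over all schedules with at least $K/2$ tasks is of order $K^{-1/4}$. More generally, suppose that a fixed fraction of the stream consists of tasks of a known typical length, and that the dimension is at most the sample size. We then find the minimax rate in this model jointly in the dimension, the number and size of the tasks, and the heterogeneity. Multi-stage Newton iteration can be inconsistent on such streams. Our upper bound comes from a one-pass estimator that weights each part of the stream by products of later increments. Under moment and curvature conditions, the bound extends to canonical regression losses with task-independent covariates, and to smooth losses in fixed dimension. For unrestricted task lengths and two-valued task parameters, we prove a further lower bound, with an iterated-logarithm factor, that holds even for noiseless batches.

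## 1 Introduction

A continual learner meets a sequence of related tasks and seeks one parameter that serves them all. Lu et al. (2025) give this problem a statistical form. Task parameters are random, and the target $\theta^*\in\mathbb R^p$ minimizes the loss averaged over the task population. Their Multi-stage Newton Iteration (MSNI) processes $K$ batches of size $n$. They obtain the error $\sqrt{p/K}$ for heterogeneous tasks and $\sqrt{p/(Kn)}$ for identical tasks.

In their setup a task consists of several consecutive batches, and MSNI receives no task labels. Their analysis, however, is indexed by batches, and its limiting variance is that of an average of $K$ independent task effects. It therefore describes streams in which each batch is a new task. We ask what any method can achieve when tasks have unknown and unequal lengths.

An example shows the difficulty. Suppose that one half of the stream contains many short tasks and the other half is a single task. The first half averages to nearly $\theta^*$, while the second is displaced by one random effect. If the effects are large, the learner can see which half fluctuates. If they are small, it sees two stationary halves with different means and cannot tell which to trust. The halves remain indistinguishable for effects as large as $K^{-1/4}$.

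Our contributions are as follows.

- **The minimax rate.** Suppose that a fixed fraction of the stream consists of tasks with about $N$ observations each, where $N$ is known, and let $M=Kn/N$. In the Gaussian one-way model with $p\le Kn$ and heterogeneity at most $\bar\tau\le\sqrt p$, the minimax squared error is of order
$$
\frac{\bar\tau^2+p/N}{M}+\min\Big\{\bar\tau^2,\ \frac1N\sqrt{\frac pM}\Big\}.
$$
The first term is the rate with known boundaries, and the second is the cost of not knowing them. The lower bound allows unlimited memory and computation.

- **An estimator that needs no boundaries.** On the same schedules, no average with fixed weights is uniformly consistent, and this includes MSNI. We construct a one-pass estimator with data-dependent weights. Its analysis needs moment conditions, but neither symmetry nor Gaussianity. It attains the known-boundary rate whenever the variance of the task effects is at least $1/N$.

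- **Unrestricted schedules.** Suppose that only a lower bound $m$ on the number of tasks is given, and that task parameters take two values. Even with noiseless batches, the squared error is at least of order $\min\{\log^*(K/m),m^{1/3}\}/m$, where $\log^*$ is the iterated logarithm. We do not prove a matching upper bound in this case.

## 2 Related Work

Learning without task labels is called task-free continual learning (Aljundi et al., 2019). Statistical treatments of continual learning include Zhao et al. (2024), who study linear regression with given tasks, and Lu et al. (2025). Gafni et al. (2026) study the cost of unknown change points for tracking the current mean. Our target is the center of the task population, so a long task is a source of redundant data.

The closest statistical work concerns large clusters. Hansen and Lee (2019) give the condition on cluster sizes under which the sample mean is consistent. Kojevnikov and Song (2023) allow arbitrary dependence within clusters. They show that the mean cannot be consistently discriminated with a single cluster, and that a non-negligible cluster prevents consistent estimation of the long-run variance. Taqqu and Levy (1986) study sums of independent levels held for heavy-tailed durations. These papers do not give a minimax rate for the mean over unknown partitions, and we know of no earlier result that does.

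Mean estimation from observations of unknown precision is also related (Chierichetti et al., 2014; Pensia et al., 2019; Compton and Valiant, 2024). There the observations are independent and symmetric about the target. Without symmetry, weights that depend on the observed values can introduce bias, and our construction is designed to avoid this.

Products of differences are a classical way to estimate variances (Rice, 1984). Our lower bounds use standard testing arguments (Tsybakov, 2009). The iterated-logarithm bound also uses a construction of Gravin et al. (2023), developed for ordinal online problems.

## 3 Preliminaries

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$, and use $\|\cdot\|$ for Euclidean and Hilbert norms. Dots denote derivatives in $\theta$. Total variation distance and Kullback–Leibler divergence are TV and KL. The number of times that $\log_2$ must be applied to $x$ to reach a value at most one is $\log^*x$.

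Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constant $A$ introduced below. In Section 4 and its proofs, $O_p$ bounds are uniform: for every $\delta>0$ they hold with probability at least $1-\delta$, with a constant depending only on $(\delta,A)$, once $M\ge M_0(\delta,A)$.

### 3.2 Problem Setup

The stream has $K$ batches of $n$ observations. A *schedule* is a deterministic, unknown partition of $[K]$ into intervals, called tasks. The task parameters $\theta^{(1)},\theta^{(2)},\dots$ are independent and identically distributed. Given these parameters, the observations are independent, and the law of each is determined by the parameter of its task.

Every observation $Z$ has the same marginal law under every schedule. As in Lu et al. (2025), the target is
$$
\theta^*=\operatorname*{argmin}_\theta F(\theta),\qquad F(\theta)=\mathbb E\,l(Z,\theta),
$$
where the expectation is over both the task and the observation. Thus the target does not depend on how long the tasks happen to last.

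Our basic example is the *Gaussian one-way model*
$$
\theta^{(j)}\sim \mathbf N\Big(\theta^*,\frac{\tau^2}{p}I_p\Big),\qquad
Z\mid\theta^{(j)}\sim\mathbf N(\theta^{(j)},I_p),\qquad
l(Z,\theta)=\tfrac12\|Z-\theta\|^2, \tag{1}
$$
with $\theta^*\in[-1,1]^p$ and $0<\tau^2\le p$. On the parameter space $[-2,2]^p$, it satisfies all seven regularity assumptions of Lu et al. (2025).

## 4 Minimax Rates with Unknown Task Boundaries

### 4.1 Assumptions

Fix an integer $A\ge2$.

**Assumption 4.1 (Schedule).** We have $K=MD$, where $D$ is a known integer, and $M$ and $n$ are even. At least $M/A$ tasks are *regular*, meaning that they last between $D$ and $AD$ batches.

The other tasks may have any lengths and positions. For $D=1$, every schedule with at least $2K/A$ tasks qualifies, because fewer than $K/A$ tasks can be longer than $A$. Put
$$
N=nD,\qquad \sigma^2=\frac1N,\qquad \tau_0^2=\sigma^2\sqrt{\frac pM}.
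$$

The upper bound concerns the mean $\mu=\mathbb E\,U(Z)$ of a statistic $U$ with values in a separable Hilbert space. For an observation $Z$ in task $j$, let $\eta_j=\mathbb E\{U(Z)\mid\theta^{(j)}\}-\mu$, and let $\tau^2=\mathbb E\|\eta_j\|^2$.

**Assumption 4.2 (Moments).** We have $\mathbb E\|\eta_j\|^6\le A^6\tau^6$. Almost surely, the covariance of $U(Z)$ given the task parameter has operator norm at most $A$ and trace at most $Ap$.

Model (1) satisfies Assumption 4.2 with $U(Z)=Z$ and $\mu=\theta^*$, and the two meanings of $\tau$ agree.

### 4.2 Lower Bounds

Let $\mathcal T_1$ be the schedule whose first half consists of $M/2$ tasks of length $D$ and whose second half is one task. Let $\mathcal T_2$ be its mirror image. Both satisfy Assumption 4.1. Write $\bar Z_k$ for the mean of batch $k$.

**Proposition 4.1.** *In model (1), let $\hat\theta=\sum_k w_k\bar Z_k$, with deterministic real weights that sum to one. Under one of $\mathcal T_1$ and $\mathcal T_2$,*
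$$
P\big(\|\hat\theta-\theta^*\|\ge\tau/4\big)\ge 3/16 .
$$

In model (1), $\dot l(Z,\theta)=\theta-Z$ and $\ddot l=I_p$. Hence every MSNI iterate has this form, for any choice of stages. So do the pooled M-estimator and the weighted least squares estimator discussed by Lu et al. (2025).

We next allow all estimators. Define
$$
r^2(\bar\tau)=\frac{\bar\tau^2+p\sigma^2}{M}+\min\{\bar\tau^2,\tau_0^2\}.
$$

**Theorem 4.2.** *Let $K=MD$ with $M$ and $n$ even, and suppose that $p\le MN$ and $0<\bar\tau^2\le p$. There is an absolute constant $c>0$ with the following property. For every estimator $\hat\theta$, possibly randomized, some instance of model (1) with $\tau\le\bar\tau$ and some schedule satisfying Assumption 4.1 give*
$$
P\big\{\|\hat\theta-\theta^*\|^2\ge c\,r^2(\bar\tau)\big\}\ge 1/15 .
$$

**Remark 4.1.** The second term of $r^2(\bar\tau)$ remains even if the learner knows $\tau$ and knows that the schedule is $\mathcal T_1$ or $\mathcal T_2$. If the boundaries were known, averaging the means of the regular tasks would attain the first term. One missing bit of information about the schedule therefore accounts for the whole gap.

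### 4.3 Increment-Weighted Averaging (IWA)

Cut the stream into $2M$ *blocks* of $N/2$ observations. Let $V_i$ be the average of $U$ over block $i$, and let $\bar U$ be the overall average. Set $h=2A$ and
$$
\kappa_i=\big\langle V_{i+h}-V_i,\ V_{i+h+1}-V_{i+2h+1}\big\rangle,\qquad 1\le i\le 2M-2h-1. \tag{2}
$$
Set $\kappa_i=0$ for the remaining $i\le2M$.

The quantity $\kappa_i$ has a positive mean when a task covers the junction of the two middle blocks and meets neither outer block. It has mean zero inside a long task. Its conditional mean given the past is also deterministic, so it can weight *earlier* data without introducing bias.

For a power of two $\ell\ge1$, group the blocks into consecutive *chunks* of $\ell$ blocks. For $i>\ell$, let $W_{i,\ell}$ be the average of the block means in the chunk preceding the one that contains block $i$.

> **Algorithm 1: Increment-Weighted Averaging**
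>
> **Input:** the stream and $D,A,p$. **Output:** $\hat\mu$.
>
> 1. Compute $S=\sum_i\kappa_i$ and $Q=\max\{S,M\tau_0^2\}$.
> 2. Let $\hat\ell$ be the smallest number in $\{1,2,4,\dots\}$ that is at least $Mp\sigma^2/Q$.
> 3. Return
> $$\hat\mu=\bar U+\frac1Q\sum_{i>\hat\ell}\kappa_i\,(W_{i,\hat\ell}-\bar U).$$

The algorithm needs only one pass. It keeps the last $2h+2$ block means and, for every power of two below $2M$, two chunk averages and the running sums in Step 3. For $U\in\mathbb R^p$, this takes $O(p\log M)$ numbers. The value of $\tau$ is not needed.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2,*
$$
\|\hat\mu-\mu\|^2=O_p\Big(\frac{\tau^2+p\sigma^2}{M}+\frac{\tau_0^4}{\tau^2+\tau_0^2}\Big), \tag{3}
$$
*and $\mathbb E\|\bar U-\mu\|^2\le\tau^2+Cp\sigma^2/M$.*

Use $\bar U$ when $\bar\tau\le\tau_0$, and $\hat\mu$ otherwise. Together with Theorem 4.2, this gives the following result.

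**Corollary 4.4.** *Under the conditions of Theorem 4.2, the minimax rate in probability for model (1), over $\tau\le\bar\tau$ and all schedules satisfying Assumption 4.1, is $r(\bar\tau)$ as $M\to\infty$.*

**Remark 4.2.** Take $D=1$ and $A=4$. All schedules used in the proof of Theorem 4.2 then have more than $K/2$ tasks. Hence, for $\bar\tau^2=p$, the minimax error over schedules with at least $K/2$ tasks is of order
$$
\sqrt{\frac pK}+\Big(\frac{p}{Kn^2}\Big)^{1/4}.
$$
The rate $\sqrt{p/K}$ of Lu et al. (2025) is attainable on this class exactly when $n\gtrsim\sqrt{K/p}$. For fixed $p$ and $n$, the rate is $K^{-1/4}$.

Those authors also discuss the rate $n^{-\beta}K^{-1/2}$ for heterogeneity of order $n^{-\beta}$, where $0<\beta<1/2$. For fixed $p$, that rate is attainable uniformly over $\tau\le n^{-\beta}$ on this class exactly when $K\lesssim n^{2-4\beta}$.

**Remark 4.3.** If $\tau^2\ge\sigma^2$, the last term in (3) is at most $p\sigma^2/M$. IWA then attains the known-boundary rate, even if one task fills half of the stream. The additional cost is caused by weak heterogeneity.

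### 4.4 Schedules without a Typical Length

Assumption 4.1 cannot be replaced by a count of the tasks alone, even when batches are arbitrarily large.

**Theorem 4.5.** *Let $p=1$. Let the task parameters take values in $\{-1,1\}$ with mean $\theta^*$, and suppose that each batch reveals its task parameter exactly. There are absolute constants $c,C_0>0$ such that, whenever*
$$
L_0:=\min\{\log^*(K/m),\,m^{1/3}\}\ge C_0,
$$
*every estimator satisfies*
$$
P\big(|\hat\theta-\theta^*|^2\ge cL_0/m\big)\ge1/4
$$
*for some $\theta^*\in[0,1/2]$ and some schedule with at least $m$ tasks.*

**Remark 4.4.** With known boundaries, the mean squared error is at most $1/m$. The ratio is therefore unbounded as $m$ and $K/m$ grow. The only hidden boundaries here are those between consecutive tasks with equal parameters. The bound also holds for noisy batches, since the learner could add the noise itself.

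## 5 Applications

Theorem 4.3 gives estimators of $\theta^*$ beyond model (1). In both cases below, suppose that Assumptions 4.1 and 4.2 hold, that $M\to\infty$, and that $\dot F(\theta^*)=0$. Let $e^2$ denote the expression inside $O_p$ in (3).

**Case 1: Canonical losses in diverging dimension.** Let
$$
l(Z,\theta)=l_0(Z,\theta)-\theta^\top U(Z),
$$
where $l_0(Z,\cdot)$ is convex, twice differentiable, and has the same law in every task. Linear and logistic regression with a common covariate distribution have this form, with $U=XY$. These are the two models simulated by Lu et al. (2025).

Let $\bar l_0$ be the average of $l_0$ over the stream, and let $\hat\theta$ minimize $\bar l_0(\theta)-\theta^\top\hat\mu$.

**Corollary 5.1.** *Suppose that $e\to0$ and $\mathbb E\|\dot l_0(Z,\theta^*)-\mu\|^2\le Ap$. Suppose also that, with probability tending to one, the Hessian of $\bar l_0$ is at least $A^{-1}I_p$ on the unit ball around $\theta^*$. Then $\|\hat\theta-\theta^*\|=O_p(e)$.*

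For linear regression this takes one pass and one matrix inversion. For logistic regression, the final minimization uses the covariates again.

**Case 2: Smooth losses in fixed dimension.** Fix $p$, a closed ball $\Theta$ containing $\theta^*$, and an integer $s>p/2$. Take $U(Z)$ to be the function $\dot l(Z,\cdot)$, viewed in the Sobolev space $H^s(\Theta;\mathbb R^p)$. Assumption 4.2 is imposed in that space. Then $\hat\mu$ is a function on $\Theta$. Let $\hat\theta$ minimize $\|\hat\mu(\theta)\|$ over $\Theta$.

**Corollary 5.2.** *If $\ddot F\succeq A^{-1}I_p$ on $\Theta$, then $\|\hat\theta-\theta^*\|=O_p(e)$.*

## 6 Conclusion

With a fixed fraction of regular tasks, unknown boundaries add the term $\min\{\bar\tau^2,N^{-1}\sqrt{p/M}\}$ to the minimax squared error in the Gaussian one-way model. No choice of Newton stages, memory or computation removes this term. Increment weighting shows that nothing more is lost.

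Several questions remain. Our upper bound uses the typical length $D$, and it does not cover general losses in diverging dimension. We have not derived a limiting distribution for IWA, or the minimax rate under an additional cap on the longest task. We also do not know whether the iterated logarithm in Theorem 4.5 is sharp.

## Appendix A: Proofs

We use the Paley–Zygmund bound
$$
P(\chi_p^2\ge p/4)\ge\frac9{16}\cdot\frac{p}{p+2}\ge\frac3{16}. \tag{4}
$$

### A.1 Proof of Proposition 4.1

One half of the stream has total weight at least $1/2$. Choose the schedule in which that half is a single task. The error is then centered Gaussian with covariance $s^2I_p$, where $s^2\ge\tau^2/(4p)$. Apply (4). ∎

### A.2 Proof of Theorem 4.2

It suffices to prove the bound separately for each of the two terms of $r^2(\bar\tau)$.

**Step 1: The known-boundary term.** Take $M$ tasks of length $D$ and $\tau=\bar\tau$. The overall mean is sufficient and has law $\mathbf N(\theta^*,w^2I_p)$, where
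$$
w^2=(\bar\tau^2/p+\sigma^2)/M\le1.
$$
Give $\theta^*$ the uniform prior on $\{-w,w\}^p$. Any estimator gets each sign wrong with probability at least $P\{\mathbf N(0,1)>1\}>0.15$.

The fraction of wrong signs lies in $[0,1]$, so it is at least $0.075$ with probability at least $0.075>1/15$. On that event, the squared error is at least $0.075\,pw^2$.

**Step 2: Two priors.** Set $\tau=\min\{\bar\tau,\tau_0\}/100$. Since $p\le MN$, we have $\tau_0\le1$, and hence $\tau\le1/100$. Give $\theta^*$ the prior density
$$
f(x)=\prod_{i=1}^p\cos^2(\pi x_i/2)\,\mathbf 1\{|x_i|\le1\}.
$$
Let $\varphi$ be the density of $\eta\sim\mathbf N(0,\tau^2I_p/p)$.

Define the levels $(\zeta_1,\zeta_2)$ of the two halves as follows. Under $\mathcal T_1$, let $\zeta_1=\theta^*$, and let $\zeta_2$ be the parameter of the long task. Under $\mathcal T_2$, exchange these roles. The two densities of $(\zeta_1,\zeta_2)$ are
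$$
f(\zeta_1)\varphi(\zeta_2-\zeta_1)\qquad\text{and}\qquad f(\zeta_2)\varphi(\zeta_1-\zeta_2).
$$
Their total variation distance is at most
$$
\mathbb E_\eta\big\|\sqrt f(\cdot+\eta)-\sqrt f\big\|_{L^2}
\le\mathbb E_\eta\big\|\eta^\top\nabla\sqrt f\big\|_{L^2}
=\frac\pi2\,\mathbb E\|\eta\|\le\frac{\pi\tau}2. \tag{5}
$$

**Step 3: Many weak tasks resemble one task.** Condition on $(\zeta_1,\zeta_2)$. Compare the data with an ideal stream of independent observations having law $\mathbf N(\zeta_1,I_p)$ in the first half and $\mathbf N(\zeta_2,I_p)$ in the second. The long task has exactly its ideal law.

In each short task, the residuals about the sample mean are independent of that mean and have their ideal law. The sample mean has the correct center, but its covariance is $(\sigma^2+\tau^2/p)I_p$ instead of $\sigma^2I_p$. With $u=\tau^2/(p\sigma^2)$, the divergence of the data from the ideal stream is therefore
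$$
\frac M2\cdot\frac p2\,\{u-\log(1+u)\}\le\frac{Mpu^2}{8}=\frac{\tau^4}{8\tau_0^4}.
$$
By Pinsker's inequality, the total variation distance is at most $\tau^2/(4\tau_0^2)$.

**Step 4: Conclusion.** Let $P_1$ and $P_2$ be the joint laws of the levels and the data under the two schedules. Let $P_0$ use the levels from $P_1$ and the ideal stream. Step 3 and (5) give
$$
\mathrm{TV}(P_1,P_0)+\mathrm{TV}(P_2,P_0)\le\frac{\tau^2}{2\tau_0^2}+\frac{\pi\tau}{2}<0.016.
$$
By (4), $\|\zeta_1-\zeta_2\|\ge\tau/2$ with $P_0$-probability at least $3/16$. On that event, $\hat\theta$ is at distance at least $\tau/4$ from one of the two levels. Thus
$$
P_1(\|\hat\theta-\zeta_1\|\ge\tau/4)+P_2(\|\hat\theta-\zeta_2\|\ge\tau/4)\ge\frac3{16}-0.016>\frac2{15}.
$$
Under $P_i$, we have $\theta^*=\zeta_i$. Hence, for one schedule and some $\theta^*$, the error is at least $\tau/4$ with probability at least $1/15$. ∎

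### A.3 Proof of Theorem 4.3

Let $\mathcal G$ be the $\sigma$-field generated by all task parameters. Let $\mathcal F_i$ be generated by the observations in blocks $1,\dots,i$ and the parameters of the tasks that meet those blocks. Write $\pi_{ij}$ for the fraction of block $i$ that belongs to task $j$.

Given $\mathcal G$, the $V_i$ are independent, with means $\mu+\sum_j\pi_{ij}\eta_j$. Their covariances have operator norm at most $2A\sigma^2$ and trace at most $2Ap\sigma^2$.

The task contribution to $\bar U-\mu$ is a convex combination of the $\eta_j$. It follows that
$$
\mathbb E\|\bar U-\mu\|^2\le\tau^2+Cp\sigma^2/M, \tag{6}
$$
which is the second assertion of the theorem.

**Lemma A.1.** *There are deterministic $\omega_i\in[0,1]$ such that*
$$
\mathbb E(\kappa_i\mid\mathcal F_{i-1})=\tau^2\omega_i.
$$
*If blocks $i,\dots,i+2h+1$ lie in one task, then $\omega_i=0$. If $M\ge8A^2$, then $\sum_i\omega_i\ge M/(4A)$.*

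*Proof.* Put $\omega_i=0$ for indices outside the range in (2). For the other indices, choose one observation from each of the four blocks in (2), in time order. Denote their statistics by $U_1,\dots,U_4$ and their tasks by $j_1\le j_2\le j_3\le j_4$. Then $\kappa_i$ is the average of $\langle U_2-U_1,U_3-U_4\rangle$ over all choices.

Given $\mathcal G$ and $\mathcal F_{i-1}$, the conditional mean of this product is
$$
\langle\eta_{j_2}-\eta_{j_1},\ \eta_{j_3}-\eta_{j_4}\rangle.
$$
It vanishes if $j_1=j_2$ or $j_3=j_4$. Otherwise, the tasks $j_2,j_3,j_4$ begin after the first chosen observation. Their effects are then centered and independent of $\mathcal F_{i-1}$ and $\eta_{j_1}$, and $j_4$ differs from the other three indices. The conditional mean given $\mathcal F_{i-1}$ is therefore $\tau^2\mathbf 1\{j_2=j_3\}$.

We can thus take $\omega_i$ to be the fraction of choices with $j_1<j_2=j_3<j_4$. This proves the first two claims.

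A regular task $j$ has length between $2$ and $h$ blocks. It contains a full block and at least half of an adjacent block, so $\pi_{bj}\pi_{b+1,j}\ge1/2$ for some $b$. It is too short to meet block $b-h$ or block $b+h+1$. It therefore contributes at least $1/2$ to $\omega_{b-h}$, provided that $h+1\le b\le2M-h-1$.

Different tasks give different values of $b$, so this proviso excludes at most $2h$ tasks. Hence
$$
\sum_i\omega_i\ge\tfrac12(M/A-2h)\ge M/(4A).\qquad∎
$$

Define
$$
v=\tau^4+p\sigma^4=\tau^4+M\tau_0^4,\qquad
S_\ell=\sum_{i\le\ell'}\kappa_i,\qquad
T_\ell=\sum_{i>\ell}\kappa_i(W_{i,\ell}-\mu),
$$
where $\ell'=\min\{\ell,2M\}$.

**Lemma A.2.** *For every deterministic power of two $\ell$,*
$$
\operatorname{Var}(S)\le CMv,\qquad \mathbb ES_\ell^2\le C(\ell'^2\tau^4+\ell'v), \tag{7}
$$
$$
\mathbb E\|T_\ell\|^2\le CM\Big\{v\Big(\tau^2+\frac{p\sigma^2}{\ell}\Big)+\tau^4(\ell\tau^2+p\sigma^2)\Big\}. \tag{8}
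$$

*Proof.* Given $\mathcal G$, the two factors of $\kappa_i$ and the vector $W_{i,\ell}-\mu$ are independent, because they use disjoint blocks. Let $d_1,d_2,d_3$ be their conditional means. Each is a convex combination of effects, or a difference of two such combinations. Its $L^6$ norm is therefore at most $2A\tau$.

If $C_1,C_2$ are the conditional covariances of the two factors, then
$$
\begin{aligned}
\mathbb E(\kappa_i^2\mid\mathcal G)
&=\langle d_1,d_2\rangle^2+\langle d_1,C_2d_1\rangle+\langle d_2,C_1d_2\rangle+\operatorname{tr}(C_1C_2)\\
&\le\|d_1\|^2\|d_2\|^2+C\sigma^2(\|d_1\|^2+\|d_2\|^2)+Cp\sigma^4.
\end{aligned}
$$
Also,
$$
\mathbb E(\|W_{i,\ell}-\mu\|^2\mid\mathcal G)\le\|d_3\|^2+Cp\sigma^2/\ell.
$$
Hölder's inequality and $\sigma^2\tau^2\le v$ give
$$
\mathbb E\kappa_i^2\le Cv,\qquad
\mathbb E\big(\kappa_i^2\|W_{i,\ell}-\mu\|^2\big)\le Cv(\tau^2+p\sigma^2/\ell). \tag{9}
$$

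Let $H_i$ be $\mathcal F_{i-1}$-measurable. The term $(\kappa_i-\tau^2\omega_i)H_i$ is $\mathcal F_{i+2h+1}$-measurable, and by Lemma A.1 it has conditional mean zero given $\mathcal F_{i-1}$. Terms whose indices differ by at least $2h+2$ are thus orthogonal. Splitting any sum of them into residue classes modulo $2h+2$ yields
$$
\mathbb E\Big\|\sum_i(\kappa_i-\tau^2\omega_i)H_i\Big\|^2
\le(2h+2)\sum_i\mathbb E\big(\kappa_i^2\|H_i\|^2\big). \tag{10}
$$
Taking $H_i=1$ proves (7). Taking $H_i=W_{i,\ell}-\mu$ gives the first term in (8).

The rest of $T_\ell$ is
$$
\tau^2\sum_{i>\ell}\omega_i(W_{i,\ell}-\mu)=\tau^2\sum_bu_b(V_b-\mu).
$$
Here $u_b\in[0,1]$ is $1/\ell$ times the sum of the $\omega_i$ over the chunk following that of block $b$. With $s_j=\sum_bu_b\pi_{bj}$,
$$
\mathbb E\Big\|\sum_bu_b(V_b-\mu)\Big\|^2\le\tau^2\sum_js_j^2+CMp\sigma^2.
$$

Let $b_j$ be the last block that task $j$ meets. Suppose that this task meets a block $b\le b_j-2\ell-2h-1$. Every index $i$ entering $u_b$ satisfies $b<i<b+2\ell$. Blocks $i,\dots,i+2h+1$ then lie inside task $j$, so $u_b=0$.

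Consequently $s_j\le2\ell+2h+1$, however long the task is. Since $\sum_js_j\le2M$, we obtain $\sum_js_j^2\le CM\ell$. This gives the second term in (8). ∎

We now prove (3). Put
$$
\rho^2=\tau^2+\tau_0^2,\qquad e_1=\frac{\tau^2+p\sigma^2}{M},\qquad e_2=\frac{\tau_0^4}{\rho^2}.
$$

**Step 1: The normalizer.** By Lemma A.1 and (7),
$$
\frac{M\tau^2}{4A}\le\mathbb ES\le2M\tau^2,\qquad
|S-\mathbb ES|=O_p(\sqrt M\,\tau^2+M\tau_0^2). \tag{11}
$$
In particular, $Q=O_p(M\rho^2)$.

For the reverse bound, fix $\lambda\ge1$. If $\tau^2\le\lambda\tau_0^2$, then $Q\ge M\rho^2/(\lambda+1)$ by definition. Otherwise $\tau^2\ge\rho^2/2$, and Chebyshev's inequality gives
$$
P\{S<M\tau^2/(8A)\}\le C(M^{-1}+\lambda^{-2}).
$$
Choosing $\lambda$ large proves that $M\rho^2/Q=O_p(1)$.

**Step 2: The selected chunk length.** Fix $\delta>0$. By Step 1, with probability at least $1-\delta$, the value $\hat\ell$ lies within a factor $C_\delta$ of $1+p\sigma^2/\rho^2$. This range contains a deterministic set of at most $2\log_2C_\delta+1$ powers of two.

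Markov's inequality and a union bound let us apply Lemma A.2 to all of them simultaneously. For each such $\ell$, up to constants depending on $\delta$,
$$
p\sigma^2/\ell\lesssim\rho^2,\qquad \ell\tau^2\lesssim\tau^2+p\sigma^2. \tag{12}
$$

**Step 3: The error.** The definition of $\hat\mu$ gives
$$
\hat\mu-\mu=\frac{T_{\hat\ell}}Q+\frac{S_{\hat\ell}}Q(\bar U-\mu)+\frac{Q-S}{Q}(\bar U-\mu). \tag{13}
$$
By (8) and (12), the squared norm of the first term is
$$
O_p\Big(\frac{v}{M\rho^2}+e_1\Big)=O_p(e_1+e_2).
$$

For the second term, use $v\le M\rho^4$ in (7) to obtain
$$
S_{\hat\ell}^2/Q^2=O_p(\min\{\hat\ell,2M\}/M).
$$
By (6) and (12), its squared norm is $O_p(e_1)$.

Finally, $0\le Q-S\le M\tau_0^2+|S-\mathbb ES|$. By (6) and (11), the squared norm of the third term is
$$
O_p\Big\{\Big(\frac{\tau_0^4}{\rho^4}+\frac1M\Big)\Big(\tau^2+\frac{p\sigma^2}{M}\Big)\Big\}=O_p(e_1+e_2).
$$
Substituting these bounds in (13) proves the theorem. ∎

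### A.4 Proof of Theorem 4.5

We use the following published result. Here $a\uparrow\uparrow k$ denotes a tower of $k$ copies of $a$.

**Lemma A.3 (Gravin et al., 2023, Lemma 2.4).** *For $L\ge2$ and $\beta>0$, there is a random sequence $t_1<\dots<t_L$ in $[K_0]$, with $K_0=O(L^2/\beta)\uparrow\uparrow(L-1)$, such that*
$$
\mathrm{TV}\big((t_i)_{i\in I},(t_i)_{i\in J}\big)\le\beta
$$
*for all $I,J\subseteq[L]$ of equal size.*

**Step 1: The schedule.** Take $\beta=(L+1)^{-2}$. Two logarithms remove at least one level of the tower, so $\log^*(K_0+1)\le C_1L$ for an absolute $C_1\ge1$. Choose $L=\lfloor L_0/(2C_1)\rfloor$. For $C_0$ large, we have $L\ge2$, $L\asymp L_0$, and $K_0+1\le K/m$.

Form $B=\lceil m/(L+1)\rceil$ segments of length $K_0+1$. In each segment, draw an independent sequence from Lemma A.3. End tasks at $t_1,\dots,t_L$ and at the end of the segment. Extend the final task to fill the stream.

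This random schedule has at least $m$ tasks and is independent of their parameters. A lower bound on the average error probability implies the same bound for some deterministic schedule.

**Step 2: Information in one segment.** Let $x_0,\dots,x_L$ be its task parameters, and let $I=\{i:x_i\ne x_{i-1}\}$. The learner observes
$$
O=(x_0,t_I),\qquad t_I=(t_i)_{i\in I}.
$$
Write $P_\varepsilon$ for the law when $\theta^*=\varepsilon$, and put $X=\sum_ix_i$. We claim that
$$
\mathbb E_0\{\mathbb E_0(X\mid O)^2\}\le16. \tag{14}
$$

Under $P_0$, the set $I$ is uniform, and $x_0$, $I$ and $t$ are independent. We have $X=x_0\psi(I)$, where $\psi(I)$ is the alternating sum of the run lengths of $x_0,\dots,x_L$. In particular, $|\psi|\le L+1$.

Given $q=|I|$, the $q+1$ run lengths are exchangeable and sum to $L+1$. Therefore $a_q=\mathbb E_0(\psi\mid q)$ satisfies $|a_q|\le(L+1)/(q+1)$. Since $q$ is binomial with parameters $(L,1/2)$,
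$$
\mathbb E_0a_q^2\le2(L+1)^2\,\mathbb E_0\frac1{(q+1)(q+2)}\le8.
$$

Let $g(t_I)=\mathbb E_0(\psi-a_q\mid t_I)$, and set $g=0$ outside the support of $t_I$. Then
$$
\mathbb E_0g^2=\mathbb E_0\{g(t_I)(\psi(I)-a_q)\}.
$$
Replacing $t_I$ by $(t_1,\dots,t_q)$ makes the right-hand side zero. By Lemma A.3, this replacement changes the joint law with $I$ by at most $\beta$ in total variation. The integrand is bounded by $4(L+1)^2$, so
$$
\mathbb E_0g^2\le8(L+1)^2\beta=8.
$$
Finally, $\mathbb E_0(X\mid O)=x_0(a_q+g)$, and $a_q$ is orthogonal to $g$. This proves (14).

**Step 3: Testing.** Set $\varepsilon^2=1/(68B)$. Since $L\le m^{1/3}$, we have $(L+1)\varepsilon\le1$. The likelihood ratio of the complete segment is
$$
\prod_i(1+\varepsilon x_i)=1+\varepsilon X+R,
$$
where orthogonality of the monomials gives
$$
\mathbb E_0R^2=(1+\varepsilon^2)^{L+1}-1-(L+1)\varepsilon^2\le(L+1)^2\varepsilon^4.
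$$
The likelihood ratio of $O$ is the conditional expectation of this ratio. By (14), the $\chi^2$-divergence between the two laws of $O$ is at most
$$
32\varepsilon^2+2(L+1)^2\varepsilon^4\le34\varepsilon^2.
$$

The segments are independent, so the KL divergence of the full stream is at most $34B\varepsilon^2=1/2$. Pinsker's inequality gives total variation distance at most $1/2$. For one of $\theta^*=0$ and $\theta^*=\varepsilon$, the error is therefore at least $\varepsilon/2$ with probability at least $1/4$. Since $\varepsilon^2\asymp L_0/m$, the theorem follows. ∎

### A.5 Proofs of Corollaries 5.1 and 5.2

In Case 1, the random functions $l_0(Z,\cdot)$ are independent and identically distributed along the stream. Moreover, $\mathbb E\dot l_0(Z,\theta^*)=\mu$. By Theorem 4.3, the gradient $g$ of the objective at $\theta^*$ satisfies
$$
\|g\|=O_p\big(\sqrt{p/(MN)}+e\big)=O_p(e).
$$
With probability tending to one, the Hessian condition holds and $2A\|g\|<1$. On this event, the objective exceeds its value at $\theta^*$ at every point whose distance from $\theta^*$ lies in $(2A\|g\|,1]$. Convexity then gives $\|\hat\theta-\theta^*\|\le2A\|g\|$.

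In Case 2, $\mu=\dot F$. Strong convexity and the minimizing property of $\hat\theta$ give
$$
A^{-1}\|\hat\theta-\theta^*\|\le\|\mu(\hat\theta)\|\le2\sup_{\theta\in\Theta}\|\hat\mu(\theta)-\mu(\theta)\|.
$$
Since $s>p/2$, the Sobolev embedding bounds this supremum by a constant, depending on $(p,s,\Theta)$, times $\|\hat\mu-\mu\|_{H^s}$. Apply Theorem 4.3. ∎
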